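# Shortest-Path Winning Regions for Goal-Visible Pursuers in Reach-Avoid Games with Polygonal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a planar reach-avoid game in which faster pursuers, each of which initially sees the whole convex goal, face one evader among polygonal walls and obstacles. Strategies are non-anticipative, and ties go to the pursuers. We ask what the evader's Euclidean shortest path (ESP) distances to the goal reveal about the winner. First, in a simple polygon they decide the game. A coalition with arbitrary speed ratios above one and arbitrary capture radii wins if and only if the evader wins no race to a goal point, and two of its members then suffice. Second, with free-standing obstacles this criterion fails. For a segment goal and one pursuer with point capture, we find exactly the positions that win against every layout obeying given lower bounds on the ESP distances. They form the Minkowski sum of a disk and an integral of lenses, and depend only on the convex envelope of the bounds. Third, for arbitrary obstacles, convex goals and coalitions, it suffices to win the races with each speed ratio $\alpha$ lowered to $\sqrt{\alpha/\operatorname{artanh}(1/\alpha)}$. As $\alpha\to\infty$ this equals $\alpha-1/(6\alpha)+O(\alpha^{-3})$, which is optimal up to the error term.

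## I. Introduction

*Problem motivation and description:* Yan, Mi, Duan, Chen and Ji [1] call a pursuer *goal-visible* if it sees every point of the convex region that it protects. They prove that such pursuers win whenever they would win with all obstacles deleted [1, Theorem 2]. They also prove that the evader wins if it beats the pursuer to some goal point along a Euclidean shortest path (ESP) [1, Lemma 9].

These two tests can be far apart, because the first gives the pursuers no credit for the detours that obstacles impose on the evader. We ask how much of that credit goal-visible pursuers can safely claim.

*Literature review:* Without obstacles, races decide the game. This goes back to Isaacs [2], and has been developed for coalitions, capture radii and discrete time [3]–[6]. Zhao and Ji [5] derive the known bounds on coalition size from Helly's theorem.

With obstacles, Oyler, Kabamba and Girard [7] constructed the region that the evader reaches first. Huang, Liang, Xu and Deng [8] showed that a non-anticipative pursuer cannot always confine the evader to that region. They gave a necessary condition for confinement, and a sufficient one for a single corner. Chen, Zhou and Tomlin [9] treat general obstacles by numerical Hamilton–Jacobi analysis and by a conservative path-defense method. In a related escape game, Abel et al. [10] approximate the critical speed within a constant factor by a ratio of ESP distances. To our knowledge, no exact winning region that exploits the evader's detours was known for goal-visible pursuers.

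We borrow several ideas. The concave potential in Section IV appears for the obstacle-free case in [5], and nonpositive curvature is an established tool in pursuit [11]. The shadow of the evader in Section V is a variant of that of Aigner and Fromme [12]. The strategy in Section VI is a version of the lion's radial strategy [13], whose role for a faster lion was studied by Breakwell [14].

*Contributions:* All results concern faster, initially goal-visible pursuers and one evader.

1. Such pursuers are as strong as pursuers that fly over the obstacles. If they can win, they can do so while remaining goal-visible (Theorem 1).
2. In a simple polygon, the ESP race is necessary and sufficient for every coalition, and at most two pursuers are needed (Theorem 2).
3. For a segment goal and one pursuer with point capture, we give in closed form the largest winning region that lower bounds on the ESP distances can certify among arbitrary obstacles (Theorem 3).
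4. For arbitrary obstacles, convex goals and coalitions, races at an explicit reduced speed certify a win (Theorem 4). The reduction is asymptotically optimal for large speed ratios (Theorem 5).

*Paper organization:* Section II states the problem, and Section III removes the obstacles from the pursuers' side of the game. Sections IV and V derive the two exact regions. Section VI treats general goals and obstacles. Section VII gives examples, and Section VIII concludes.

*Notation:* Let $|\cdot|$ be the Euclidean norm, $\mathbb B$ the closed unit disk, and $e=(1,0)$. Sums of sets are Minkowski sums. The support function of a compact convex set $C$ is $h_C(\xi)=\max_{x\in C}\xi\cdot x$.

## II. Problem Statement

### A. Reach-avoid games with goal-visible pursuers

The game region $\Omega$ is a closed simple polygon, not necessarily convex. The obstacles are finitely many open simple polygons whose closures are disjoint and lie in the interior of $\Omega$. A wall attached to the outer boundary is regarded as part of that boundary.

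The free space $F$ is $\Omega$ minus the obstacles. The goal $G\subset F$ is a closed convex polygon or a segment. We write $d$ for the ESP distance in $F$, and $d_\Omega$ for the ESP distance in $\Omega$. Thus
$$|x-y|\le d_\Omega(x,y)\le d(x,y).$$

The evader follows a $1$-Lipschitz path $E:[0,\infty)\to F$ from $y_0\notin G$. Pursuer $i$ of a finite coalition follows an $\alpha_i$-Lipschitz path $P_i$ in $F$ from $p_i$, where $\alpha_i>1$. It captures the evader when $|P_i-E|\le r_i$ and the segment between them lies in $F$. Here $r_i\ge0$.

A pursuit strategy maps evader paths to pursuer paths. It must be *non-anticipative*: the pursuers' paths on $[0,t]$ depend only on the evader's path on $[0,t]$.

**Definition 1 (Pursuit winning).** A coalition *wins* if it has a strategy under which every evader path that reaches $G$ is captured no later than its first arrival.

The information pattern and the rule for ties follow [5], whereas [1] works with state feedback. Remark 1 discusses delayed information.

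**Definition 2 (Goal visibility, [1]).** A point $p$ is *goal-visible* if the segment from $p$ to each point of $G$ lies in $F$. A coalition is goal-visible if all its initial positions are.

### B. Problems of interest

Suppose that some $x\in G$ satisfies
$$|p_i-x|-r_i>\alpha_i\,d(y_0,x)\quad\text{for all } i. \tag{1}$$
If the evader runs along an ESP to $x$, then for $t\le d(y_0,x)$,
$$|P_i(t)-E(t)|\ge |p_i-x|-\alpha_it-(d(y_0,x)-t)>r_i .$$
Hence the coalition does not win. This is the evasion test of [1, Lemma 9], and we say that the evader *wins the race* to $x$.

We want to know when the failure of (1) at every goal point implies a pursuit win, and what should replace this criterion when it does not.

## III. Goal Visibility and Free Guards

We first show that obstacles need only be accounted for on the evader's side.

**Definition 3 (Free guard).** A *free guard* is a non-anticipative map from evader paths to $\alpha_i$-Lipschitz paths $Q_i$ in $\mathbb R^2$, with $Q_i(0)=p_i$, such that whenever $E(t)\in G$, some $i$ satisfies $|Q_i(t)-E(t)|\le r_i$.

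The paths $Q_i$ may cross walls and obstacles. Let $K_i$ be the convex hull of $p_i$ and $G$. In the terminology of [1], this is the smallest convex goal-covering polygon for $p_i$.

**Theorem 1 (Free-guard equivalence).** *For a goal-visible coalition, the following are equivalent:*

*(a) it wins;*

*(b) it has a free guard;*

*(c) it wins with each pursuer $i$ staying in $K_i$, and hence remaining goal-visible.*

*Proof.* Clearly (c) implies (a).

Given (a), follow the winning strategy until the first capture. Afterwards, let every pursuer keep a constant offset from the evader. This requires speed at most $1$ and gives a free guard.

Given (b), let $P_i(t)$ be the point of $K_i$ nearest to $Q_i(t)$. Goal visibility gives $K_i\subset F$. The projection is $1$-Lipschitz and fixes $p_i$ and every point of $G$. Thus $P_i$ is admissible, and $|P_i(t)-E(t)|\le|Q_i(t)-E(t)|$ whenever $E(t)\in G$. The segment from $P_i(t)$ to $E(t)$ then lies in $K_i$, so (c) holds. ∎

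**Remark 1.** The larger goal-covering polygons of [1, Theorem 3] allow more movement but no additional wins. Also, playing a free guard with delay $\Delta$ increases $|Q_i-E|$ by at most $\alpha_i\Delta$. A goal-visible coalition that wins with radii $r_i-\alpha_i\Delta\ge0$ therefore wins with radii $r_i$ using only delayed positions of the evader.

## IV. Exact Pursuit Winning I: Simple Polygons

This section shows that goal-visible pursuers can claim full credit for detours around walls.

### A. Guarding a convex part of the goal

The space $(\Omega,d_\Omega)$ is CAT(0) [15], and segments in $G$ are geodesics in it. We use two standard consequences [16, Chapters II.1–II.2].

- **(F1)** For each $y\in\Omega$, the functions $d_\Omega(y,x)$ and $d_\Omega(y,x)^2-|x|^2$ are convex in $x\in G$.
- **(F2)** Every locally shortest path in $\Omega$ is shortest.

For $\alpha>1$ and $r\ge0$, put
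$$H_y(q,x)=|q-x|^2-\big(r+\alpha\, d_\Omega(y,x)\big)^2 .$$
This function is convex in $q$. By (F1) it is concave in $x\in G$, since it equals
$$\big(|q-x|^2-d_\Omega^2\big)-(\alpha^2-1)d_\Omega^2-2r\alpha\, d_\Omega-r^2 .$$

We also use Moreau's theorem on the sweeping process [17]. Let $C(t)\subset\mathbb R^2$ be nonempty, closed, convex, and $\alpha$-Lipschitz in $t$ for the Hausdorff distance. From each point of $C(0)$ there is a unique absolutely continuous path $Q(t)\in C(t)$ such that $-\dot Q(t)$ lies in the normal cone of $C(t)$ at $Q(t)$ for almost every $t$. This path is $\alpha$-Lipschitz.

**Lemma 1 (One pursuer).** *Let $G'\subset G$ be nonempty, compact and convex. Suppose that $|p-x|\le r+\alpha\, d_\Omega(y_0,x)$ for all $x\in G'$. Then there is a non-anticipative $\alpha$-Lipschitz path $Q$ from $p$ such that $|Q(t)-E(t)|\le r$ whenever $E(t)\in G'$.*

*Proof.* Define
$$C(y)=\{q\in\mathbb R^2: H_y(q,x)\le0\text{ for all }x\in G'\}.$$
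This set is compact and convex, and it contains $y$. Moreover, $p\in C(y_0)$.

Take $q\in C(y)$ and $y'\in\Omega$. Let $D$ be the disk about $q$ of radius $\alpha\, d_\Omega(y,y')$. For each $x\in G'$, the point $q'\in D$ nearest to $x$ satisfies
$$|q'-x|=\max\{0,\ |q-x|-\alpha\, d_\Omega(y,y')\}\le r+\alpha\, d_\Omega(y',x).$$
The minimax theorem for continuous convex-concave functions now gives
$$\min_{q'\in D}\max_{x\in G'}H_{y'}(q',x)=\max_{x\in G'}\min_{q'\in D}H_{y'}(q',x)\le0 .$$
So $D$ meets $C(y')$. By symmetry in $y$ and $y'$, the map $t\mapsto C(E(t))$ is $\alpha$-Lipschitz.

Let $Q$ be its sweeping process from $p$. Uniqueness makes $Q$ non-anticipative. When $E(t)\in G'$, take $x=E(t)$ in the definition of $C(E(t))$ to obtain $|Q(t)-E(t)|\le r$. ∎

### B. Winning regions for coalitions

Let
$$\mathbb E_i=\{x\in G: |p_i-x|-r_i>\alpha_i\,d_\Omega(y_0,x)\}.$$
This set is open in $G$, and it is convex by the concavity of $H_{y_0}(p_i,\cdot)$.

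**Lemma 2 (Pairwise intersection).** *If the sets $\mathbb E_i$ are nonempty and every two of them meet, then they have a common point.*

*Proof.* By Helly's theorem, it suffices to treat three sets. Choose
$$x_1\in\mathbb E_2\cap\mathbb E_3,\qquad x_2\in\mathbb E_3\cap\mathbb E_1,\qquad x_3\in\mathbb E_1\cap\mathbb E_2 .$$
If these points are collinear, a middle one lies in all three sets. Otherwise they span a triangle $T\subset G$ whose side opposite $x_i$ lies in $\mathbb E_i$. The continuous function
$$\mu(x)=\max_{1\le i\le3}\frac{|p_i-x|-r_i}{\alpha_i}-d_\Omega(y_0,x)$$
is then positive on the boundary of $T$.

At an interior point $x$ of $T$, prolong the ESP in $\Omega$ from $y_0$ to $x$ in a straight line. By (F2), $d_\Omega(y_0,\cdot)$ grows at rate $1$. The first term of $\mu$ grows at rate at most $\max_i 1/\alpha_i<1$. Thus $\mu$ has no interior minimum, so it is positive on $T$.

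The three sets therefore cover $T$. Assign $\mathbb E_2,\mathbb E_3,\mathbb E_1$ to the vertices $x_1,x_2,x_3$, respectively. Each face of $T$ is covered by the sets assigned to its vertices. The Knaster–Kuratowski–Mazurkiewicz lemma for open sets gives a common point. ∎

**Theorem 2 (Pursuit winning with walls).** *Consider a goal-visible coalition and the condition*
$$\text{for each } x\in G \text{ there is } i \text{ with }\ |p_i-x|-r_i\le\alpha_i\,d_\Omega(y_0,x). \tag{2}$$

*(i) If (2) holds, a subcoalition of at most two pursuers wins.*

*(ii) If $F$ is a simple polygon, the coalition wins if and only if (2) holds.*

*Proof.* Condition (2) says that the sets $\mathbb E_i$ have no common point. If one of them is empty, apply Lemma 1 with $G'=G$, and then Theorem 1.

Otherwise, Lemma 2 gives two disjoint nonempty sets, say $\mathbb E_1$ and $\mathbb E_2$. Choose a nonconstant affine function $g$ on the affine hull of $G$, with $g\ge0$ on $\mathbb E_1$ and $g\le0$ on $\mathbb E_2$. Both sets are open in $G$, so $g$ takes both signs on $G$.

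If $g$ vanished at a point of $\mathbb E_1$, a small move toward a goal point with $g<0$ would stay in $\mathbb E_1$, which is impossible. Hence $g>0$ on $\mathbb E_1$, and similarly $g<0$ on $\mathbb E_2$.

Apply Lemma 1 to pursuer 1 with $G\cap\{g\le0\}$, and to pursuer 2 with $G\cap\{g\ge0\}$. Together they form a free guard, so Theorem 1 proves (i).

If $F=\Omega$, then $d=d_\Omega$, and the failure of (2) is exactly (1) for some $x\in G$. This proves (ii). ∎

**Remark 2.** Checking (2) is a convex feasibility problem in two variables. The goal-visible test of [1] uses $|y_0-x|$ in place of the larger $d_\Omega(y_0,x)$. Thus (2) can replace that test in the capture matching of [1] without requiring larger coalitions. The two pursuers divide the goal once and need no further coordination.

## V. Exact Pursuit Winning II: A Gate Among Arbitrary Obstacles

A free-standing obstacle lets the evader advance toward two goal points at once and choose between them later. Property (F1) then fails for $d$. We determine the worst possible effect of such choices when the goal is a *gate*
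$$G=\{se:0\le s\le\ell\},\qquad \ell>0,$$
and there is one pursuer, with position $p$, speed ratio $\alpha>1$ and capture radius zero.

### A. Profiles and lens regions

**Definition 4 (Profile).** A *profile* is a $1$-Lipschitz function $\tau:[0,\ell]\to(0,\infty)$ such that
$$t_0:=\tfrac12\big(\tau(0)+\tau(\ell)-\ell\big)\ge0 .$$
Its *envelope* $\varphi$ is the largest convex function below $\tau$.

In every environment, $s\mapsto d(y_0,se)$ is a profile. The envelope is positive and $1$-Lipschitz, and it agrees with $\tau$ at $0$ and $\ell$.

For $-1\le m\le1$, define two disks and their lens:
$$D_\pm(m)=\pm\frac e2+\frac{\alpha(1\pm m)}2\,\mathbb B,\qquad L(m)=D_+(m)\cap D_-(m).$$
The lens is nonempty because the radii sum to $\alpha>1$.

**Definition 5 (Lens region).** The *lens region* of $\tau$ is
$$W_\alpha(\tau)=\frac\ell2\,e+\alpha t_0\mathbb B+\int_0^\ell L(\varphi'(s))\,ds. \tag{3}$$

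The integral is the set of all $\int_0^\ell w$ with $w$ measurable and $w(s)\in L(\varphi'(s))$ almost everywhere. It is compact and convex, and its support function is the integral of the support functions [18]. If $\varphi$ is piecewise linear, it is a finite sum of scaled lenses.

The next lemma explains why convexity of the envelope matters. Fix $x_0<\dots<x_n$ and slopes $-1<m_1\le\dots\le m_n<1$. Put $\Delta_k=x_k-x_{k-1}$ and $t_k^\pm=\Delta_k(1\pm m_k)/2$. For $i\le j$, let
$$Z_{ij}=\frac{x_i+x_j}2\,e+\sum_{k=i+1}^j\Delta_kL(m_k).$$

**Lemma 3 (Lens intersection).** *For $i<j$,*
$$\big(Z_{i+1,j}+\alpha t_{i+1}^+\mathbb B\big)\cap\big(Z_{i,j-1}+\alpha t_j^-\mathbb B\big)\subset Z_{ij}.$$

*Proof.* The first set on the left is obtained from $Z_{ij}$ by replacing the first lens $L(m_{i+1})$ with $D_+(m_{i+1})$. The second is obtained by replacing the last lens $L(m_j)$ with $D_-(m_j)$. Let $z$ lie in both. We show that
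$$\xi\cdot z\le h_{Z_{ij}}(\xi) \tag{4}$$
for every unit vector $\xi=(\xi_1,\xi_2)$.

Expanding a squared distance shows that the maximizer of $\xi\cdot w$ over $D_+(m)$ lies in $D_-(m)$ exactly when $\xi_1\le a(m)$. Likewise, the maximizer over $D_-(m)$ lies in $D_+(m)$ exactly when $\xi_1\ge b(m)$. Here
$$a(m)=-\frac{1+\alpha^2m}{\alpha(1+m)},\qquad b(m)=\frac{1-\alpha^2m}{\alpha(1-m)}. \tag{5}$$
Both functions are strictly decreasing. Both equal $1$ at $m=-1/\alpha$ and $-1$ at $m=1/\alpha$.

If $\xi_1\le a(m_{i+1})$, the first replacement leaves the support function at $\xi$ unchanged, so (4) holds. If $\xi_1\ge b(m_j)$, the same is true of the second replacement.

Suppose that other directions remain. Then $a(m_{i+1})<1$ and $b(m_j)>-1$, so $-1/\alpha<m_{i+1}\le m_j<1/\alpha$. Consequently
$$-1<a(m_{i+1})<b(m_j)<1 .$$
The remaining directions form two open arcs shorter than $\pi$, one on each side of the horizontal axis.

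On these arcs, monotonicity gives $a(m_k)<\xi_1<b(m_k)$ for every $k$ with $i<k\le j$. The maximizer over $L(m_k)$ must then lie on both bounding circles. It is therefore the tip of the lens on the same side of the axis as $\xi$.

So a single point $z^*\in Z_{ij}$ attains $h_{Z_{ij}}$ on the whole closure of one arc. We have already shown that $\xi\cdot(z-z^*)\le0$ at its two endpoints. Every direction in the arc is a nonnegative combination of these endpoints, which proves (4). ∎

### B. Lens pursuit winning

**Theorem 3 (Exact region for a profile).** *Let $G$ be a gate and $\tau$ a profile. Consider one pursuer at $p$, with speed ratio $\alpha>1$ and point capture.*

*(i) If $p\in W_\alpha(\tau)$, the pursuer wins in every environment in which $p$ is goal-visible and $d(y_0,se)\ge\tau(s)$ for all $s$.*

*(ii) If $p\notin W_\alpha(\tau)$, then for every $\varepsilon>0$ there are a polygonal environment and an evader position $y_0$ such that $p$ is goal-visible,*
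$$\tau(s)\le d(y_0,se)\le\tau(s)+\varepsilon\quad\text{for all }s,$$
*and the pursuer does not win.*

*Proof.* Put $\sigma_0=\min\{\ell,\tau(0)\}$ and
$$U(s)=\frac{\varphi(s)+s-\sigma_0}2,\qquad V(s)=\frac{\varphi(s)-s+\sigma_0}2 .$$
Then $U$ is nondecreasing and $V$ is nonincreasing. Also $U(0)\ge0$, $V(\ell)\ge0$, and $U(0)+V(\ell)=t_0$.

**Part (i).** Write
$$p=\frac\ell2e+\alpha t_0\zeta+\int_0^\ell w,\qquad |\zeta|\le1,\quad w(s)\in L(\varphi'(s)).$$
We define two curves. Set $A(u)=-\alpha u\zeta$ on $[0,U(0)]$ and $B(v)=-\alpha v\zeta$ on $[0,V(\ell)]$. Continue them by
$$A(U(s))=A(U(0))+\int_0^s\Big(\frac e2-w\Big),\qquad B(V(s))=B(V(\ell))-\int_s^\ell\Big(\frac e2+w\Big),$$
and keep them constant beyond these ranges.

Membership in the lens means that $|e/2-w|\le\alpha U'$ and $|e/2+w|\le\alpha|V'|$. So $A$ and $B$ are well defined and $\alpha$-Lipschitz. Adding the formulas gives
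$$p+A(U(s))+B(V(s))=se\qquad(0\le s\le\ell). \tag{6}$$

Define the evader's shadow by
$$\sigma(t)=\min\{\ell,\ d(0,E(t)),\ \tau(0)+d(y_0,E(t))\}.$$
It is $1$-Lipschitz, takes values in $[0,\ell]$, and starts at $\sigma_0$. If $E(t)=se\in G$, then $\sigma(t)=s$, because
$$\tau(0)+d(y_0,se)\ge\tau(0)+\tau(\ell)-(\ell-s)\ge s.$$

The functions $u(t)=(t+\sigma(t)-\sigma_0)/2$ and $v(t)=t-u(t)$ start at zero and are nondecreasing. Hence
$$Q(t)=p+A(u(t))+B(v(t)) \tag{7}$$
starts at $p$ and has speed at most $\alpha(\dot u+\dot v)=\alpha$.

Use (7) until the first time $t^*$ at which $t^*=\varphi(\sigma(t^*))$. This time exists because $\varphi$ is positive and bounded. At that time $u=U(\sigma)$ and $v=V(\sigma)$, so (6) gives $Q(t^*)=\sigma(t^*)e$. From then on, set $Q(t)=\sigma(t)e$.

If $E(t)=se\in G$, then $t\ge\tau(s)\ge\varphi(\sigma(t))$. Thus $t\ge t^*$ and $Q(t)=E(t)$. We have a free guard, and Theorem 1 applies.

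**Part (ii).** By reflection, assume that $p$ lies on or below the horizontal axis.

*Step 1: A piecewise linear profile.* For small $\delta>0$, let $\tau_\delta$ be the linear interpolant of
$$(1-\delta)\tau+\delta(1+\max\tau)$$
on a partition of mesh at most $\delta/2$. It is a $(1-\delta)$-Lipschitz profile, and
$$\tau+\delta/2\le\tau_\delta\le\tau+O(\delta).$$
Put $\beta=\alpha+\delta$.

As $\delta\to0$, the envelopes converge uniformly, so their derivatives converge almost everywhere. The lenses are uniformly bounded and have closed graph in $(\alpha,m)$, so their support functions are upper semicontinuous. Fatou's lemma gives
$$\limsup_{\delta\to0}h_{W_\beta(\tau_\delta)}(\xi)\le h_{W_\alpha(\tau)}(\xi).$$
Take $\xi$ strictly separating $p$ from $W_\alpha(\tau)$. It follows that $p\notin W_\beta(\tau_\delta)$ for small $\delta$.

From now on, $\varphi,t_0,\sigma_0,U,V$ refer to $\tau_\delta$. Let $0=x_0<\dots<x_n=\ell$ be the vertices of $\varphi$, and let $m_k$ be its slopes. Then $\varphi(x_k)=\tau_\delta(x_k)$. Form the sets $Z_{ij}$ with $\beta$ in place of $\alpha$. We have
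$$p\notin Z_{0n}+\beta t_0\mathbb B. \tag{8}$$

*Step 2: Routes in position and time.* Work in the strip of points $(s,t)$ with $0\le s\le\ell$. A *zigzag* is a polygonal path in this strip along which $t$ increases and $|ds/dt|=1$. Any two points with $|s'-s|\le t'-t$ can be joined by one.

For $i\le j$, define the node
$$N_{ij}=\big(\sigma_0+U(x_i)-V(x_j),\ U(x_i)+V(x_j)\big).$$
Its first coordinate lies in $[x_i,x_j]$, and $N_{ii}=(x_i,\tau_\delta(x_i))$. Draw the following zigzags:

- a stem from $(\sigma_0,0)$ to $N_{0n}$, of duration $t_0$;
- for $i<j$, the segments from $N_{ij}$ to $N_{i+1,j}$ and to $N_{i,j-1}$, of durations $t_{i+1}^+$ and $t_j^-$;
- a zigzag from $(\sigma_0,0)$ to $(s,\tau_\delta(s))$ for each partition point $s$.

The first and third kinds exist because $U,V\ge0$. Every drawn point is followed by a zigzag ending on the graph of $\tau_\delta$. Since $\tau_\delta$ is $1$-Lipschitz, every drawn point satisfies $t\le\tau_\delta(s)$.

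*Step 3: The environment.* Choose $\eta>0$ with $\alpha\sqrt{1+4\eta^2}\le\beta$. Map the drawing into the closed upper half-plane by
$$(s,t)\mapsto\big(s,\ \eta(\tau_\delta(s)-t)\big).$$
A zigzag of duration $T$ becomes a polygonal path of length at most $\sqrt{1+4\eta^2}\,T\le\beta T/\alpha$. The node $N_{ii}$ becomes the gate point $x_ie$. Let $y_0$ be the image of $(\sigma_0,0)$.

Let $X$ be the union of these paths and the convex hull of $p$ and $G$. Write $d_X$ for its ESP distance. Extend $\tau_\delta$ by constants outside $[0,\ell]$, and set
$$f(s,y)=\tau_\delta(s)-\max\{y,0\}/\eta .$$
On each drawn path, $f$ equals the time coordinate $t$, so it changes no faster than arc length. It is also $1$-Lipschitz on the convex hull. Since $f(y_0)=0$, we obtain
$$d_X(y_0,se)\ge\tau_\delta(s)\ge\tau(s)+\delta/2 .$$
The paths of the third kind give $d_X(y_0,se)\le\tau(s)+O(\delta)$.

Let $F$ be a thin closed polygonal regular neighborhood of the connected polyhedron $X$. It is a simple polygon minus finitely many obstacles, and $p$ is goal-visible in it.

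As $F$ shrinks to $X$, the ESPs from $y_0$ to a fixed gate point have bounded length. By the Arzelà–Ascoli theorem, a subsequence converges to a path in $X$. Lower semicontinuity of length, together with $d\le d_X$, gives $d(y_0,se)\to d_X(y_0,se)$. The convergence is uniform because these functions are $1$-Lipschitz in $s$. Taking $\delta$ small and then $F$ thin gives the required bounds on $d$.

*Step 4: Evasion.* Suppose that a free guard $Q$ exists. The evader first runs along the stem at unit speed. The guard moves at most $\beta t_0$, so by (8) it is outside $Z_{0n}$ when the evader reaches the image of $N_{0n}$.

Suppose the evader is at the image of $N_{ij}$, with $i<j$, and the guard is outside $Z_{ij}$. By Lemma 3, the guard is farther than $\beta t_{i+1}^+$ from $Z_{i+1,j}$, or farther than $\beta t_j^-$ from $Z_{i,j-1}$. The evader takes the corresponding edge, after which the guard is outside the corresponding set. This choice is well defined, since the guard's current position depends only on the path already chosen.

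After $n$ choices, the evader is at some $x_ie$ and the guard is outside $Z_{ii}=\{x_ie\}$. This contradicts Definition 3. By Theorem 1, the pursuer does not win. ∎

**Remark 3.** Strategy (7) has the form of d'Alembert's solution of the wave equation. The guard advances along $A$ when the shadow moves right, and along $B$ when it moves left. Its position depends on the total amount of each motion but not on their order.

**Corollary 1 (Depth of the lens region).** *The greatest distance from a point of $W_\alpha(\tau)$ to the line of the gate is*
$$\alpha t_0+\int_0^\ell\psi(\varphi'(s))\,ds, \tag{9}$$
*where*
$$\psi(m)=\begin{cases}\frac12\sqrt{(\alpha^2-1)(1-\alpha^2m^2)},&|m|\le\alpha^{-2},\\[2pt] \frac\alpha2(1-|m|),&|m|\ge\alpha^{-2}.\end{cases}$$

*Proof.* Evaluate the support function of (3) in a vertical direction. By (5) with $\xi_1=0$, the smaller disk determines it when $|m|\ge\alpha^{-2}$. Otherwise it is the height of a tip. The tips have abscissa $-\alpha^2m/2$, which gives the stated height. ∎

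## VI. Pursuit Winning for General Goals and Obstacles

We return to arbitrary convex goals, coalitions and capture radii. Here the effect of the obstacles can be bounded by a reduction of speed.

### A. Radial pursuit strategy

**Definition 6 (Effective speed ratio).** For $\alpha>1$, let
$$\kappa(\alpha)=\sqrt{\frac{\alpha}{\operatorname{artanh}(1/\alpha)}} .$$

**Lemma 4 (Radial progress).** *From any $p\in\mathbb R^2$ there is a non-anticipative $\alpha$-Lipschitz path $Q$ in $\mathbb R^2$ such that*
$$|Q(t)-E(t)|\le\max\{0,\ |E(t)-p|-\kappa(\alpha)t\}. \tag{10}$$

*Proof.* Write $\kappa=\kappa(\alpha)$ and $R(t)=|E(t)-p|$. When $R\le\kappa t$, put $Q=E$. Otherwise put $Q=p+\rho(E-p)$, where $\rho\in[0,1)$ is the unique solution of
$$\frac\rho\alpha\operatorname{artanh}\frac\rho\alpha=\frac{t^2}{R^2}. \tag{11}$$
This path is continuous and starts at $p$. By convexity of $\operatorname{artanh}$, the left side of (11) is at most $\rho^2/\kappa^2$. Thus $\rho R\ge\kappa t$, which gives (10).

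On the open set where $R>\kappa t>0$, the function $\rho$ is locally Lipschitz. Put $q=\rho R$ and $c=\alpha^{-1}\operatorname{artanh}(\rho/\alpha)$. Equation (11) reads $(qR)c=t^2$. Differentiating and using $(x+y)^2\ge4xy$ gives, almost everywhere,
$$4t^2=\big((qR)'c+qRc'\big)^2\ge4t^2(qR)'c' .$$
Moreover,
$$(qR)'=R(q'+\rho R'),\qquad c'=\frac{q'-\rho R'}{R(\alpha^2-\rho^2)} .$$
Hence $q'^2-\rho^2R'^2\le\alpha^2-\rho^2$. Splitting the velocity into radial and tangential parts yields
$$|Q'|^2=q'^2+\rho^2\big(|E'|^2-R'^2\big)\le\alpha^2 .$$
At all other positive times, $Q$ agrees with the $1$-Lipschitz path $E$. By continuity, $Q$ is $\alpha$-Lipschitz throughout. ∎

**Theorem 4 (Pursuit winning at the effective speed).** *A goal-visible coalition wins, among any polygonal obstacles, if for each $x\in G$ some pursuer $i$ satisfies*
$$|p_i-x|-r_i\le\kappa(\alpha_i)\,d(y_0,x).$$

*Proof.* Apply Lemma 4 to each pursuer. If $E(t)=x\in G$, then $t\ge d(y_0,x)$, so (10) gives $|Q_i(t)-x|\le r_i$ for some $i$. Theorem 1 converts this free guard into a winning strategy. ∎

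The strategy needs no map of the obstacles. The ratio $\kappa(\alpha)/\alpha$ increases with $\alpha$, and is about $0.83$, $0.91$ and $0.95$ at $\alpha=1.2$, $1.5$ and $2$.

### B. Asymptotic optimality

Let $\lambda^*(\alpha)$ be the supremum of the numbers $\lambda$ with the following property. In every environment, a goal-visible pursuer with speed ratio $\alpha$ and point capture wins whenever $|p-x|\le\lambda\,d(y_0,x)$ for all $x\in G$.

**Theorem 5 (Optimal speed reduction).** *For all sufficiently large $\alpha$,*
$$\kappa(\alpha)\le\lambda^*(\alpha)\le\sqrt{\alpha^2-1/3}.$$
*In particular, both $\lambda^*(\alpha)$ and $\kappa(\alpha)$ equal $\alpha-\frac1{6\alpha}+O(\alpha^{-3})$ as $\alpha\to\infty$.*

*Proof.* Theorem 4 gives the lower bound. The series for $\operatorname{artanh}$ gives $\kappa(\alpha)^2=\alpha^2-\frac13+O(\alpha^{-2})$.

For the upper bound, put $\lambda=\sqrt{\alpha^2-1/3}$ and $\epsilon=\lambda^{-2}$. Use the translated gate $|s|\le1/\lambda$, the position $p=(0,-1)$, and the convex profile
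$$\tau(s)=\frac{|p-se|}\lambda=\frac{\sqrt{1+s^2}}\lambda .$$
For large $\alpha$ we have $|\tau'|\le(\lambda^4+\lambda^2)^{-1/2}\le\alpha^{-2}$. With $s=z/\lambda$, the depth (9) becomes
$$\sqrt{1+\frac\epsilon3}\,\big(\sqrt{1+\epsilon}-1\big)+\sqrt{1-\frac{2\epsilon}3}\int_0^1\sqrt{\frac{1-\epsilon^2z^2/3}{1+\epsilon z^2}}\,dz .$$
Up to $O(\epsilon^3)$, the two terms are $\frac\epsilon2-\frac{\epsilon^2}{24}$ and $1-\frac\epsilon2+\frac{7\epsilon^2}{360}$. Their sum is
$$1-\frac{\epsilon^2}{45}+O(\epsilon^3),$$
which is less than $1$ for large $\alpha$. Hence $p\notin W_\alpha(\tau)$. Theorem 3(ii) gives an environment in which $|p-x|\le\lambda\,d(y_0,x)$ on $G$ and the pursuer does not win. ∎

## VII. Examples

The values below are evaluations of the preceding formulas.

**Case 1: A wall.** Let $F$ be the square $[-5,5]^2$ minus the wall $[-5,3)\times(\frac12,1)$. Take $G=[-1,1]\times[-1,0]$, $y_0=(0,1)$, $p=(-5,-5)$ and point capture. On the goal,
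$$d(y_0,x)=\tfrac72+\big|x-(3,\tfrac12)\big| .$$
The corner $(1,0)$ minimizes this distance and maximizes $|p-x|$. By Theorem 2, the pursuer wins exactly when
$$\alpha\ge\frac{2\sqrt{61}}{7+\sqrt{17}}\approx1.40 .$$
The goal-visible test of [1] requires $\alpha\ge\sqrt{50}\approx7.07$, because of the goal point $(0,0)$.

**Case 2: A constant profile.** Take $\ell=2$, $\tau\equiv2$ and $\alpha=5/4$. Place the pursuer on the perpendicular bisector of the gate, at distance $H$ from it. It loses no race against this profile when $H\le\sqrt{21}/2\approx2.29$. By Theorem 3 and (9), it wins against every layout with $d(y_0,\cdot)\ge2$ on the gate exactly when $H\le2$. The general test of Theorem 4 certifies $H\le1.88$.

**Case 3: A later evader that is harder to stop.** In a large empty square, put the evader at height $D$ above the midpoint of a gate. A pursuer at depth $H$ below the midpoint wins exactly when $H\le\alpha D$.

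For this profile, replacing $\psi(m)$ by $\alpha(1-|m|)/2$ in (9) would give exactly $\alpha D$. The true $\psi$ is smaller near $m=0$, so the lens region has depth less than $\alpha D$. For $H$ strictly between these values, the pursuer wins in the empty square. By Theorem 3(ii), it does not win in another environment, although it still sees the gate and the evader, from its new starting point, reaches no gate point earlier.

## VIII. Conclusion

For faster goal-visible pursuers in a simple polygon, the ESP evasion test has an exact converse, and two pursuers suffice. Free-standing obstacles break this converse by letting the evader postpone its choice of route. For a gate and one pursuer with point capture, the lens region describes the worst case exactly. For general convex goals and coalitions, races at the effective speeds certify a win, with an asymptotically optimal reduction of $1/(6\alpha)$.

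We have not determined the exact analogue of the lens region for polygonal goals, positive capture radii or coalitions. The exact value of $\lambda^*(\alpha)$ at a fixed speed ratio also remains open.
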